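# Contractive spatial autoregressions with and without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jenish (2012) showed that contractive nonlinear autoregressive random fields are near-epoch dependent (NED). This paper examines how far that conclusion can be strengthened to mixing, for real-valued fields with finite range and bounded first moments. On $\mathbb Z^d$, $d\ge2$, we construct a spatially heterogeneous autoregression with additive i.i.d. Gaussian innovations and an arbitrarily small contraction constant that is not strongly mixing, even for pairs of single sites. Its NED coefficients decay as fast as desired, yet the sign of the observation at the origin can be recovered with high probability from a fixed number of arbitrarily remote observations. In contrast, every homogeneous contractive autoregression with i.i.d. innovations and a bounded transition density is exponentially $\beta$-mixing, with a factor linear in the size of the smaller index set. No smoothness beyond the contraction condition is needed. The bound extends to heterogeneous models under a compactness condition, and to additive Gaussian models that are unilateral or one-dimensional.

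*JEL classification:* C14; C21

*Keywords:* Nonlinear spatial autoregression; Near-epoch dependence; Strong mixing; Absolute regularity

## 1. Introduction

Much of the asymptotic theory for nonparametric spatial regression assumes that the data are strongly mixing, see, e.g., Hallin et al. (2004). Jenish (2012) works instead with near-epoch dependence. Her leading example is the nonlinear autoregressive field
$$X_i=F\big((X_{i-j})_{0<|j|\le R};\varepsilon_i\big),\qquad i\in\mathbb Z^d .$$
Her Proposition 1 shows that this field is NED at a geometric rate when $F$ is a contraction, and she points out that comparable conditions for mixing are lacking.

The familiar reasons for a failure of mixing come from linear time series. The innovations may be discrete, as in Andrews (1984), or the filter may decay too slowly or fail to be invertible, see Gorodetskii (1977). A contractive autoregression with additive Gaussian innovations has none of these defects. It is therefore natural to expect that, once the innovations have a good density, NED can always be improved to mixing.

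We show that this is false for heterogeneous fields and true for homogeneous ones. Theorem 1 gives a nonmixing Gaussian-driven autoregression in every dimension $d\ge2$. The obstruction is the Jacobian of the simultaneous system. An arbitrarily small perturbation of a feedback loop between two sites can change the fine structure of their distribution by a fixed amount. Such loops can be assembled into logical gates, and in the plane these gates can correct each other's errors.

Theorem 2 shows that this cannot happen if the equations range over a compact family, in a sense defined below. In particular, the real-valued fields of Jenish's Proposition 1 are exponentially $\beta$-mixing whenever their transition density is bounded. The map $F$ need not be differentiable or additive in the innovation, and the density need not be continuous or positive. Theorem 3 shows that an additive Gaussian counterexample requires simultaneity, at least two dimensions, and a range that grows as the contraction constant shrinks.

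The closest earlier results are of two kinds. Mixing is known for linear random fields whose innovation densities are Lipschitz in $L_1$, and for nonlinear autoregressions in time, where Markov chain theory applies. See Doukhan (1994, Chapter 2) and, for a recent functional version, Suzuki and Terada (2026). For nonlinear simultaneous models, the general results concern approximation properties: weak dependence in Doukhan and Truquet (2007), NED in Jenish (2012) and Xu and Lee (2015), and functional dependence in Wu et al. (2024).[^1] These properties do not control arbitrary measurable functions of the data. We know of no earlier nonmixing example of the present type, nor of a mixing theorem for simultaneous models under contraction and a bounded density alone.

The proofs borrow ideas from two areas. Error correction by majority gates is due to von Neumann (1956), and its hierarchical implementation with local connections to Cirel'son (1978) and Gács (1986). Lemma 2 is a self-contained version suited to our purpose. The mixing proof exchanges clusters between two copies of the field, following van den Berg (1993) and Sheffield (2005), in a representation of the type introduced by Edwards and Sokal (1988). The new ingredients are the use of the Jacobian as a gate and the application of the exchange argument conditionally on the rounded field.

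Section 2 sets out the model. Section 3 presents the counterexample, and Section 4 the mixing results. The Appendices contain the proofs.

[^1]: We also recall work by Xu and Lee on sufficient conditions for mixing in spatial econometric models, which we have not been able to consult. Corollary 2 may overlap with it.

## 2. DGP and dependence measures

Equip $\mathbb Z^d$ with the metric $\rho(i,j)=\max_l|i_l-j_l|$. Let $B(i,r)$ and $B(A,r)$ be the closed $r$-neighborhoods of a site $i$ and a set $A$, and write $x_A=(x_i)_{i\in A}$. Fix an integer range $R\ge1$, and put $N_i=B(i,R)$ and $m_0=(2R+1)^d$. We consider real-valued fields satisfying
$$X_i=F_i(X;\varepsilon_i),\qquad i\in\mathbb Z^d, \tag{1}$$
with measurable $F_i$.

**Assumption 1.** (a) The $\varepsilon_i$ are independent, and $\xi_i=|F_i(0;\varepsilon_i)|$ satisfies $\sup_iE\xi_i\le\mu<\infty$.

(b) For some $a\in(0,1)$ and all $i,x,y,e$,
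$$|F_i(x;e)-F_i(y;e)|\le a\max_{j:\,0<\rho(i,j)\le R}|x_j-y_j| .$$

The model is *homogeneous* if the $\varepsilon_i$ are i.i.d. and the $F_i$ are translates of a single map. Part (b) is implied by the contraction condition of Jenish (2012, Eq. (11)), namely
$$|F_i(x;e)-F_i(y;e)|\le\sum_{0<\rho(0,j)\le R}a_j|x_{i-j}-y_{i-j}|,\qquad a_j\ge0,\quad\sum_ja_j\le a. \tag{2}$$

Let $X^{[0]}=0$ and $X_i^{[m+1]}=F_i(X^{[m]};\varepsilon_i)$. Then $X_i^{[m]}$ is a function of the innovations in $B(i,mR)$, and $|X_i^{[m+1]}-X_i^{[m]}|\le a^m\max_{j\in B(i,mR)}\xi_j$. Hence the iterates converge to a solution $X$ of (1), with
$$E|X_i-X_i^{[m]}|\le Ca^{m/2},\qquad |X_i|\le\sum_{k\ge0}a^k\max_{j\in B(i,kR)}\xi_j. \tag{3}$$
Any solution $Y$ satisfies $|Y_i-X_i^{[m]}|\le a^m\max_{j\in B(i,mR)}|Y_j|$. Thus $X$ is the only solution with bounded first moments.

**Definition 1.** For random elements $Y$ and $Z$, let
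$$\alpha(Y,Z)=\sup\{|P(E\cap E')-P(E)P(E')|:E\in\sigma(Y),\,E'\in\sigma(Z)\}.$$
Let $\beta(Y,Z)$ be the total variation distance between the law of $(Y,Z)$ and the product of its marginals. For the field $X$, let $\alpha(k,l,r)$ be the supremum of $\alpha(X_A,X_D)$ over $|A|\le k$, $|D|\le l$ and $\rho(A,D)\ge r$.

We have $\alpha\le\beta$. The usual mixing conditions for random fields take the form $\alpha(k,l,r)\le\varphi(k,l)\widehat\alpha(r)$ with $\widehat\alpha(r)\to0$. All of them imply $\alpha(1,1,r)\to0$.

## 3. A nonmixing autoregression with Gaussian innovations

The construction rests on two lemmata. The first shows that a number $\theta$ can be read from the distribution of a pair of sites, however little it affects their values.

**Lemma 1.** *Let $\gamma\in(0,1/3]$, and let $\varepsilon,\varepsilon'$ be independent $N(0,1)$ variables. For $|\theta|\le1$ and $\eta>0$, let $(Y,Y')$ solve*
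$$Y=\gamma Y'+\varepsilon,\qquad Y'=-\gamma\theta\eta\sin(Y/\eta)+\varepsilon' .$$
*There is $\eta_0>0$, depending only on $\gamma$, such that $|E\cos(Y/\eta)-\gamma^2\theta/2|\le\gamma^2/8$ whenever $\eta\le\eta_0$.*

Since $\theta$ is multiplied by $\eta$, it can be a steep function of other sites at almost no cost in the contraction constant. Each reading of $\theta$ is noisy, however, so transmission over long distances requires error correction.

**Definition 2.** A *circuit* is a set of vertices in $\mathbb Z^2$ consisting of a *source* at the origin and of *gates*. Each gate has three *inputs*, not necessarily distinct, which are vertices within distance 2 of it. The input relation is acyclic, and each vertex has finitely many ancestors.

Given a set of *faulty* gates, a gate is *wrong* if it is faulty or if at least two of its inputs, counted with multiplicity, are wrong. The source is never wrong. A random set of faulty gates is *$\tau$-sparse* if it contains any given finite set $S$ with probability at most $\tau^{|S|}$.

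**Lemma 2.** *There are a circuit, gates $v_1,v_2,\dots$ with $\rho(0,v_k)\to\infty$, and an absolute constant $K_0$ with the following property. If the faults are $\tau$-sparse with $\tau\le1/(2K_0^2)$, then $P(v_k\text{ is wrong})\le4K_0\tau$ for all $k$.*

Replacing each gate by a block of pairs from Lemma 1 gives the counterexample.

**Theorem 1.** *Let $d\ge2$, $a\in(0,1)$ and $\delta\in(0,1/4]$, and let $\psi(1)\ge\psi(2)\ge\cdots$ be any positive numbers. There are a range $R$, with $R^d\le C_d\,a^{-4}\log(1/\delta)$, and infinitely differentiable functions $f_i$, with $f_i(0)=0$, such that the model*
$$X_i=f_i(X)+\varepsilon_i,\qquad\varepsilon_i\ \text{i.i.d. }N(0,1),$$
*satisfies (2) and has the following properties.*

*(a) For all $i$ and all integers $s\ge1$, $|X_i-E(X_i\mid\varepsilon_{B(i,s)})|\le\psi(s)$ a.s. In particular, $X$ is $L_q$-NED with coefficients $\psi(s)$ for every $q$.*

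*(b) There are sites $i_k$ with $\rho(0,i_k)\to\infty$ and $\alpha(X_0,X_{i_k})\ge a^2/288$. Hence $\alpha(1,1,r)\ge a^2/288$ for all $r$.*

*(c) There are sets $T_k$ with $|T_k|\le R^d$ and $\rho(0,T_k)\to\infty$, and functions $g_k$, such that $P(g_k(X_{T_k})\ne\operatorname{sign}X_0)\le\delta$ for all $k$.*

*(d) The tail $\sigma$-field $\bigcap_r\sigma(X_j:\rho(0,j)\ge r)$ contains an event $E$ with $P(E\,\triangle\,\{X_0>0\})\le\delta$.*

Thus no rate of decay of the NED coefficients implies mixing within this class. The innovations are Gaussian, and the model is locally invertible, since $\varepsilon_i=X_i-f_i(X)$.

The failure of mixing affects sample averages. The proof gives smooth functions $Z_k$ of the single observations $X_{i_k}$, with $|Z_k|\le1$ and $\operatorname{Cov}(Z_k,\operatorname{sign}X_0)\ge a^2/72$. The variance of $n^{-1}\sum_{k\le n}Z_k$ therefore stays above $(a^2/72)^2$, and the weak law of large numbers fails on the sample regions $\{i_1,\dots,i_n\}$.

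## 4. Exponential mixing

Some density condition is needed for mixing, in view of Andrews (1984). We use the following one.

**Assumption 2.** For all $i$ and $x$, the variable $F_i(x;\varepsilon_i)$ has a Lebesgue density bounded by $b<\infty$.

Define the transition distribution function and the transition density by
$$G_i(x)=P(F_i(x;\varepsilon_i)\le x_i),\qquad w_i=\partial G_i/\partial x_i .$$
They depend only on $x_{N_i}$, and by translation we regard them as functions on $\mathbb R^{m_0}$. Under Assumptions 1–2, $G_i$ is $2b$-Lipschitz in the maximum norm, so its gradient exists almost everywhere.

**Assumption 3.** The family $\{\nabla G_i:i\in\mathbb Z^d\}$ is contained in a compact subset $\mathcal K$ of $L^1_{\rm loc}(\mathbb R^{m_0};\mathbb R^{m_0})$.

Assumption 3 restricts only the heterogeneity of the model. It places no condition on any single equation, and it holds whenever the $G_i$ take finitely many forms.

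**Theorem 2.** *Under Assumptions 1–3, there are $C,c>0$, depending only on $d,R,a,\mu,b$ and $\mathcal K$, such that*
$$\beta(X_A,X_D)\le C\,|A|\,e^{-c\rho(A,D)} \tag{4}$$
*for every finite $A$ and every $D\subset\mathbb Z^d$. In particular, $\alpha(k,l,r)\le C\min(k,l)e^{-cr}$.*

**Corollary 1.** *Every homogeneous model satisfying Assumptions 1–2 satisfies (4). This includes all real-valued fields in Proposition 1 of Jenish (2012) whose transition density is bounded.*

**Corollary 2.** *Let $Y_i=f(X_i)$, where*
$$X_i=\sum_{j:\,0<\rho(i,j)\le R}\lambda_{ij}f(X_j)+z_i+\varepsilon_i .$$
*Suppose that $f$ is 1-Lipschitz, $\sup_i\sum_j|\lambda_{ij}|<1$, the constants $z_i$ are bounded, and the $\varepsilon_i$ are i.i.d. with finite mean and bounded density. Then $X$ and $Y$ satisfy (4).*

The choice $f(x)=\max(x,0)$ gives the spatial Tobit model of Xu and Lee (2015) with finite-range weights. Because the constants in Theorem 2 are uniform, the theorem also applies to triangular arrays. It extends to unevenly spaced lattices whose points are at least 1 apart: take coordinatewise integer parts, which is injective and changes distances by less than 1, and fill the vacant sites with independent uniform variables.

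The idea of the proof is as follows. By (3), the field rounded to a grid is exponentially mixing. Conditionally on a sufficiently fine rounding, the remaining digits interact only weakly, apart from rare exceptional sites. This uses only the fact that integrable functions are close to their averages over small cells, which is why no smoothness is required.

The field of Theorem 1 satisfies Assumptions 1–2, so Assumption 3 cannot be dropped. In three situations it can be weakened.

**Theorem 3.** *Let Assumptions 1–2 hold, and let $\{w_i\}$ be relatively compact in $L^1_{\rm loc}(\mathbb R^{m_0})$. The latter is automatic if $F_i(x;e)=f_i(x)+e$ and the $\varepsilon_i$ are i.i.d. Then (4) holds for some $C,c>0$ in each of the following cases:*

*(a) $d=1$;*

*(b) the model is unilateral, i.e., for some total order on $\mathbb Z^d$, each $F_i$ depends only on coordinates preceding $i$;*

*(c) $a\le c_dR^{-8d}$, where $c_d>0$ depends only on $d$.*

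Together, the results show that an additive Gaussian model satisfying Assumption 1 can fail to mix only if it is heterogeneous, simultaneous and at least two-dimensional, and that such models can indeed fail to mix for every $a$. For $d\ge2$, the smallest range at which this happens lies between constant multiples of $a^{-1/(8d)}$ and $a^{-4/d}$. We do not determine its exact order.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

We have $Y+\gamma^2\theta\eta\sin(Y/\eta)=\varepsilon+\gamma\varepsilon'$, and the left side is strictly increasing in $Y$. With $\phi$ the $N(0,1+\gamma^2)$ density, $Y$ therefore has density
$$\big(1+\gamma^2\theta\cos(y/\eta)\big)\,\phi\big(y+\gamma^2\theta\eta\sin(y/\eta)\big).$$
For $\eta\le1$, the last factor differs from $\phi(y)$ by at most $\eta\sup_{|u|\le1}|\phi'(y+u)|$, and this supremum is integrable. Hence, uniformly in $\theta$,
$$E\cos(Y/\eta)=\int\big[\cos(y/\eta)+\gamma^2\theta\cos^2(y/\eta)\big]\phi(y)\,dy+O(\eta)=\gamma^2\theta/2+o(1)$$
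as $\eta\to0$, by the Riemann–Lebesgue lemma. □

### A.2. Proof of Lemma 2

We define a refinement $\Phi\mathcal C$ of an arbitrary circuit $\mathcal C$, and then take a fixed point of $\Phi$.

*Step 1. Logical structure.* Each vertex $v$ of $\mathcal C$ is replaced by at most 13 *nodes*.

- There are three output nodes $v^1,v^2,v^3$, and a decoder $v^*$ with inputs $v^1,v^2,v^3$.
- If $v$ is a gate with inputs $u_1,u_2,u_3$, there are nine further nodes $v^{jl}$, $1\le j,l\le3$. The inputs of $v^{jl}$ are $u_l^1,u_l^2,u_l^3$, and those of $v^j$ are $v^{j1},v^{j2},v^{j3}$.
- If $v$ is the source, there is one further node, the new source. It supplies all three inputs of each $v^j$.

Number the nodes of $v$ by distinct $n\in\{0,\dots,12\}$ according to a fixed rule, with the new source numbered 0 and decoders numbered 12.

*Step 2. Layout.* Let $L=600$. Place node $n$ of the vertex $v=(p,q)$ at
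$$\Big(Lp+6\big(n+13(q\bmod7)\big),\ \ Lq+6\big(n+13(p\bmod7)\big)\Big).$$
The coordinates are multiples of 6, and the offsets from $(Lp,Lq)$ lie in $[0,540]$. Two distinct nodes in the same row or column are at least $7L$ apart. A node and any of its inputs are at most $2L+540$ apart, and so lie in different rows.

We make the connections with *relays*, which are gates whose three inputs coincide. Each node at $(x,y)$ has a *bus*, consisting of relays at $(x+t,y)$ for odd $t$ with $|t|\le3L$. The two nearest relays read the node, and every other relay reads its neighbor on the side of the node.

Suppose that the $l$-th input of the node at $(x',y')$ is the node at $(x,y)$. Put $x''=x'+2(l-2)$, and form a *drop* of relays at $(x'',t)$, for odd $t$ strictly between $y$ and $y'$. The first reads the bus relay at $(x''+1,y)$, and each later one reads its predecessor. The last serves as the $l$-th input of the node at $(x',y')$.

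All connections now have length at most 2. Nodes, buses and drops occupy points of parity (even, even), (odd, even) and (even, odd), respectively. Distinct buses are disjoint by the spacing $7L$. So are distinct drops, because $x''$ determines $x'$ and $l$. Thus $\Phi\mathcal C$ is a circuit.

The *gadget* of $v$ consists of its nodes, their buses, and the drops leading into them. Gadgets are disjoint and have at most $K_0$ vertices, for an absolute constant $K_0$.

*Step 3. Faults.* Given $\tau$-sparse faults in $\Phi\mathcal C$, declare a gate of $\mathcal C$ faulty if its gadget contains at least two faults. By a union bound, these induced faults are $(K_0\tau)^2$-sparse.

Suppose that the gadget of the source has no fault. We claim that if $v$ is not wrong in $\mathcal C$, then at least two of the buses of $v^1,v^2,v^3$ contain no wrong gate. This is clear for the source, and we proceed by induction.

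If a gate $v$ is not wrong, its gadget has at most one fault, and two of its inputs $u_l,u_{l'}$, $l\ne l'$, are not wrong. For each $j$, consider the nodes $v^j,v^{j1},v^{j2},v^{j3}$ with their buses and drops. These three sets are disjoint, so two of them have no fault. For such $j$, the induction hypothesis shows that $v^{jl}$ and $v^{jl'}$ are not wrong. Hence neither $v^j$ nor any relay of its bus is wrong, which proves the claim.

If in addition the gadget of $v$ has no fault, then $v^*$ is not wrong. Consequently,
$$P(v^*\text{ is wrong in }\Phi\mathcal C)\le2K_0\tau+P(v\text{ is wrong in }\mathcal C). \tag{A.1}$$

*Step 4. Fixed point.* Let $\mathcal C_0$ consist of the source alone. It is a subcircuit of $\Phi\mathcal C_0$. The map $\Phi$ preserves inclusion, because a gadget depends only on the positions of its vertex and of that vertex's inputs. Hence the finite circuits $\Phi^k\mathcal C_0$ increase to a circuit $\mathcal C$ with $\Phi\mathcal C=\mathcal C$.

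Let $v_0$ be the source and $v_{k+1}=v_k^*$. Then $\rho(0,v_k)\ge72L^{k-1}$ for $k\ge1$. Let $q_k(\tau)$ be the supremum of $P(v_k\text{ is wrong})$ over $\tau$-sparse faults. We have $q_0=0$, and (A.1) gives $q_{k+1}(\tau)\le2K_0\tau+q_k(K_0^2\tau^2)$. If $\tau\le1/(2K_0^2)$, then $K_0^2\tau^2\le\tau/2$, and induction yields $q_k(\tau)\le4K_0\tau$. □

### A.3. Proof of Theorem 1

*Step 1. The equations.* Put $\gamma=a/3$ and $\tau=\min\{\delta/(8K_0),1/(2K_0^2)\}$. Let $\ell$ be the smallest positive even integer for which $N=\ell^d/2$ satisfies $2\exp(-N\gamma^4/128)\le\tau$. Set $R=3\ell$, so that $R^d\le C_d\,a^{-4}\log(1/\delta)$.

To each gate $v=(p,q)$ of the circuit in Lemma 2, assign the block
$$T(v)=\ell\,(p,q,0,\dots,0)+\{0,\dots,\ell-1\}^d .$$
Partition it into $N$ pairs $(i,i')$ with $i'=i+e_1$, where $e_1=(1,0,\dots,0)$.

Fix a smooth $\chi:\mathbb R\to[-1,1]$ with $\chi(t)=\operatorname{sign}t$ for $|t|\ge1/2$. The output of the source is $y_0(x)=\chi(x_0/\delta)$. For a gate $v$ with inputs $u_1,u_2,u_3$, and a number $\eta_v\in(0,\eta_0]$ chosen below, define
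$$S_v(x)=\frac{2}{\gamma^2N}\sum_{(i,i')\text{ in }T(v)}\cos(x_i/\eta_v),\qquad y_v=\chi(S_v),\qquad\theta_v=\chi(y_{u_1}+y_{u_2}+y_{u_3}).$$
For each pair in $T(v)$, put
$$f_i(x)=\gamma x_{i'},\qquad f_{i'}(x)=-\gamma\,\theta_v(x)\,\eta_v\sin(x_i/\eta_v).$$
At all remaining sites, including the origin, put $f_j=0$.

Let $r_v$ be the diameter of the union of $\{0\}$, $T(v)$ and the blocks of the ancestors of $v$. The function $\theta_v$ has bounded derivatives and involves only the numbers $\eta_u$ of the inputs of $v$. We can therefore choose the $\eta_v$ recursively so that
$$\eta_v\max_j\sup_x|\partial_j\theta_v(x)|\le1/m_0,\qquad2\eta_v\le\psi(r_v).$$
Then (2) holds with $a_j=\gamma\mathbf 1\{j=\pm e_1\}+\gamma/m_0$, and these weights sum to at most $3\gamma=a$.

*Step 2. Part (a).* The equations can be solved block by block. For $j\in T(v)$, the variable $X_j$ is thus a function of the innovations in $B(j,r_v)$, and the approximation error vanishes for $s\ge r_v$. For each pair in $T(v)$,
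$$|X_i-\varepsilon_i-\gamma\varepsilon_{i'}|\le\eta_v,\qquad|X_{i'}-\varepsilon_{i'}|\le\eta_v .$$
So for $1\le s<r_v$ the error is at most $2\eta_v\le\psi(s)$. At all other sites $X_j=\varepsilon_j$.

*Step 3. Part (c).* Call $v$ faulty if $|S_v(X)-\theta_v(X)|>1/2$. Given the innovations outside $T(v)$, the value $\theta_v(X)$ is fixed, and the $N$ pairs are independent copies of the system in Lemma 1. The conditional mean of $S_v(X)$ is thus within $1/4$ of $\theta_v(X)$. By Hoeffding's inequality, the conditional probability of a fault is at most $2\exp(-N\gamma^4/128)\le\tau$.

Any finite set of gates has a member $v$ that is not an ancestor of another member. The faults of the other members are determined by the innovations outside $T(v)$. By induction, the faults are $\tau$-sparse.

Let $\sigma=\operatorname{sign}X_0$, and suppose that $|X_0|\ge\delta/2$, so that $y_0(X)=\sigma$. If two inputs of a gate $v$ have output $\sigma$, then $\theta_v(X)=\sigma$. If $v$ is also not faulty, then $y_v(X)=\sigma$. Hence $\theta_v(X)=y_v(X)=\sigma$ at every gate that is not wrong. Since $P(|X_0|<\delta/2)\le\delta/2$, Lemma 2 gives
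$$P\big(\theta_{v_k}(X)=y_{v_k}(X)=\sigma\big)\ge1-\delta. \tag{A.2}$$
This proves (c), with $T_k=T(v_k)$ and $g_k=y_{v_k}$.

*Step 4. Parts (b) and (d).* Let $i_k$ be the first site of a pair in $T_k$, and let $Z_k=\cos(X_{i_k}/\eta_{v_k})$. Condition on the innovations outside $T_k$. Since $E\sigma=0$, Lemma 1 and (A.2) give
$$\operatorname{Cov}(\sigma,Z_k)\ge\frac{\gamma^2}2(1-2\delta)-\frac{\gamma^2}8\ge\frac{\gamma^2}8=\frac{a^2}{72}.$$
Variables bounded by 1 have covariance at most $4\alpha$, so (b) follows.

Finally, let $\pi_r=P(X_0>0\mid X_j,\ \rho(0,j)\ge r)$. The smallest error probability of a predictor of $\sigma$ from these observations is $E\min(\pi_r,1-\pi_r)$, which is at most $\delta$ by (c). By reverse martingale convergence, the same bound holds for the conditional probability $\pi_\infty$ given the tail $\sigma$-field. The event $\{\pi_\infty>1/2\}$ has the property stated in (d). □

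## Appendix B. Technical lemmata

In this appendix the assumptions of Theorem 2 or of Theorem 3 are in force. We write $H_j=\nabla G_j$ in the first case and $H_j=w_j$ in the second. We may assume $\mu,b\ge1$. The symbol $\|\cdot\|_1$ denotes the $\ell_1$ norm of a vector.

We work in a finite cube $\Lambda$. Keep the equation at $i$ if $N_i\subset\Lambda$, and replace every other equation by $X_i=\varepsilon_i$ with $\varepsilon_i$ uniform on $[0,1]$. This preserves the assumptions, after adding one function to the compact family. The equations in $\Lambda$ now form a closed system. Until the last step of Section C.1, $X$ denotes its solution and all balls are intersected with $\Lambda$. No constant depends on $\Lambda$.

If $v_i=0$ and $\max_j|v_j|\le1$, then moving $x$ by $tv$ and raising $x_i$ by $at$, $t>0$, cannot decrease $G_i$. Hence, wherever $G_i$ is differentiable,
$$0\le w_i\le b,\qquad\sum_{j\ne i}|\partial_jG_i|\le aw_i. \tag{B.1}$$
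We set $\nabla G_i=0$ elsewhere. The first lemma is a form of the Kac–Rice formula that requires no smoothness.

**Lemma B.1.** *The vector $X$ has density $p=\det(\partial_jG_i)_{i,j\in\Lambda}$. If $T\subset\Lambda$ and $N_j\subset T$ for all $j\in J$, then the density of $X_T$ is at most $(2b)^{|T|}\prod_{j\in J}(w_j/b)$.*

**Proof.** Add to each $F_i$ an independent variable $U_i$ with a smooth density supported in $[0,t]$ and distribution function $\Psi$. Denote the resulting objects by $X^t$, $G_i^t$ and $w_i^t$.

Condition on $(\varepsilon_j,U_j)$ for $j\notin T$. Solving the equations outside $T$ gives $X^t_{\Lambda\setminus T}=y(X^t_T)$, where $y$ is 1-Lipschitz in the maximum norm. For fixed $\varepsilon_T$, the map
$$x\mapsto\big(x_i-F_i(x,y(x);\varepsilon_i)\big)_{i\in T}$$
is the identity minus a contraction. It is therefore a bi-Lipschitz bijection of $\mathbb R^T$ with a.e. positive Jacobian, and it sends $X_T^t$ to $U_T$.

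By the change of variables formula, the density of $X_T^t$, given also $\varepsilon_T$, is the determinant with rows $\nabla_x\Psi(x_i-F_i(x,y(x);\varepsilon_i))$. These rows are bounded and independent. Integrating out $\varepsilon_T$ and using multilinearity, we obtain the determinant with rows $\nabla_x[G_i^t(x,y(x))]$.

Every such row has $\ell_1$ norm at most $2b$. For $j\in J$ the row does not involve $y$, and by (B.1) its norm is at most $2w_j^t$. Hadamard's inequality gives the asserted bound for $X_T^t$, and the case $T=\Lambda$ gives the asserted formula for $X^t$.

Now let $t\to0$. We have $\max_i|X_i^t-X_i|\le t/(1-a)$. Also, $G_i^t$ is a mollification of $G_i$ in $x_i$, so $\nabla G_i^t\to\nabla G_i$ boundedly and in $L^1_{\rm loc}$. Both assertions pass to the limit. □

Let $\Theta(x)$ have zero diagonal and off-diagonal entries $-\partial_jG_i/w_i$, with a zero row where $w_i=0$. Its absolute row sums are at most $a$. Expanding $\log\det(I-\Theta)$ gives
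$$p=\prod_{i\in\Lambda}\prod_{k\ge1}u_{ik},\qquad u_{i1}=w_i,\qquad u_{ik}=\exp\{-(\Theta^k)_{ii}/k\}\quad(k\ge2). \tag{B.2}$$
The factor $u_{ik}$ depends only on the coordinates in $B(i,kR)$, and $|\log u_{ik}|\le a^k/k$ for $k\ge2$.

For a mesh $h$ with $1/h\in\mathbb N$, let $Q_i=\lfloor X_i/h\rfloor$. A *cell* is a product of intervals of the form $[nh,(n+1)h)$. Fix $V\subset\Lambda$, and let $X'$ be a conditionally independent copy of $X$ given $Q_V$. A *hybrid* is a vector $z$ with $z_j\in\{X_j,X_j'\}$ for all $j$.

Given $t,\kappa>0$, call the site $j$ *regular* if
$$w_j(X)\ge t\quad\text{and}\quad\|H_j(z)-H_j(X)\|_1\le\kappa t\ \text{ for every hybrid }z.$$
If $B(j,3R)\subset V$, let $I_j$ be the event that $j$ is not regular and $|X_l|<M$ for all $l\in B(j,3R)$. Otherwise let $I_j$ be empty.

**Lemma B.2.** *For all $M\in\mathbb N$ and $\kappa,\tau>0$, there are $t$ and $h$, not depending on $V$, such that $P(\bigcap_{j\in S}I_j)\le\tau^{|S|}$ whenever the sets $N_j$, $j\in S$, are disjoint.*

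**Proof.** Put $n=|S|\ge1$, $U=B(S,R)$, $J=B(S,2R)$ and $T=B(S,3R)$. We may assume $T\subset V$. For a set of sites $E$, let $\Omega_E=[-M,M)^E$, which is a union of cells.

Let $W=\prod_{j\in J}(w_j/b)\le1$. Write $\bar p$ and $\bar W$ for the averages of $p$ and $W$ as $x_U$ ranges over its cell, the other coordinates being fixed.

Changing $x_U$ does not affect $w_j$ for $j\notin J$. It changes the product of the factors with $k\ge2$ in (B.2) by a ratio of at most
$$\exp\Big\{2|U|\sum_k(2kR+1)^da^k\Big\}\le C^n .$$
Thus $\bar p/p\ge C^{-n}\bar W$ wherever $p>0$. For any $L>0$, Lemma B.1 now gives
$$P\big(p(X)>L^n\bar p(X),\ X_T\in\Omega_T\big)\le(2b)^{|T|}\int_{\Omega_T}W\,\mathbf 1\{\bar W<(C/L)^n\}\le(C_M/L)^n. \tag{B.3}$$
In the last step we replaced $W$ by $\bar W$ under the integral, which is possible because the indicator is constant on each cell in $x_U$. The same bound holds for $X'$, and $X'_T\in\Omega_T$ on $\bigcap_{j\in S}I_j$.

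Given $X$ and $X'_{\Lambda\setminus U}$, the vector $X'_U$ has density $p/\bar p$ with respect to the uniform law on the cell of $X_U$. For $x\in\mathbb R^{N_j}$, let $r_j(x)$ be the proportion of points $x'$ in the cell of $x$ for which the pair $(x,x')$ makes $j$ irregular. Then
$$\begin{aligned}P\Big(\bigcap_{j\in S}I_j,\ p(X')\le L^n\bar p(X')\Big)&\le L^nE\Big[\mathbf 1\{X_U\in\Omega_U\}\prod_{j\in S}r_j(X_{N_j})\Big]\\&\le L^n(2b)^{|U|}\prod_{j\in S}\int_{\Omega_{N_j}}\frac{w_j}{b}\,r_j ,\end{aligned} \tag{B.4}$$
by Lemma B.1 with $(S,U)$ in place of $(J,T)$.

Let $\bar H_j$ be the cell average of $H_j$ on $\mathbb R^{N_j}$, and put $\omega(h)=\sup_j\int_{\Omega_{N_j}}\|H_j-\bar H_j\|_1$. Cell averaging is an $L^1$ contraction that converges strongly to the identity, hence uniformly on compact sets. Therefore $\omega(h)\to0$ as $h\to0$.

If $w_j(x)\ge t$ and $j$ is irregular, then some hybrid $z$, possibly $x$ itself, has $\|H_j(z)-\bar H_j(z)\|_1>\kappa t/2$. When $x$ is uniform on $\Omega_{N_j}$ and $x'$ is uniform on its cell, each of the at most $2^{m_0}$ hybrids is uniform on $\Omega_{N_j}$. By Markov's inequality,
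$$\int_{\Omega_{N_j}}\frac{w_j}b\,r_j\le t(2M)^{m_0}+\frac{2^{m_0+1}\omega(h)}{\kappa t}.$$
Choose $L$ so that (B.3) is at most $(\tau/2)^n$. Then choose $t$, and finally $h$, so that (B.4) is at most $(\tau/2)^n$. None of these choices depends on $n$. □

**Lemma B.3.** *Consider events of at most four types. For each type there is a list of pairs $(r_k,\pi_k)$, and for each site $i$ and each $k$ there is an event attached to the ball $B(i,r_k)$. Suppose that events of one type with pairwise disjoint balls occur together with probability at most the product of their numbers $\pi_k$. Suppose also that, for some $c>0$,*
$$\sum_{\rm types}\sum_k(2r_k+1)^{2d}\pi_k^{1/8}e^{2cr_k}\le\tfrac12. \tag{B.5}$$
*Then the probability that a given site is joined to a site at distance at least $s$ by a chain of successively intersecting balls whose events occur is at most $e^{-cs}$.*

**Proof.** In a shortest such chain, nonconsecutive balls are disjoint. Divide its events into eight classes by type and by parity of position. The probability that all of them occur is at most the smallest of the eight product bounds, and so at most their geometric mean $\prod\pi^{1/8}$. The radii satisfy $\sum2r\ge s$, so this is at most $e^{-cs}\prod\pi^{1/8}e^{2cr}$.

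A chain is specified by choosing a ball containing the initial site, then a site in that ball, then a ball containing that site, and so on. By (B.5), chains of length $n$ contribute at most $2^{-n}e^{-cs}$. Sum over $n$. □

The next lemma reduces the mixing of $X$ to that of the rounded field.

**Lemma B.4.** *There are a mesh $h$ and constants $C,c>0$ such that, for all $A\subset\Lambda$, $s>0$, $V=B(A,s)$, and every measurable function $Z$ of $X_{\Lambda\setminus V}$,*
$$\beta(X_A,Z)\le\beta(Q_V,Z)+C|A|e^{-cs}.$$

**Proof.** *Step 1. Exchanging a cluster.* For $e=(i,k)$, put $W_e(x,x')=u_e(x)u_e(x')$. Let $m_e(x,x')$ be the minimum of $W_e$ over all pairs obtained by exchanging some coordinates between $x$ and $x'$.

Take i.i.d. uniform variables $\zeta_e$ on $[0,1]$, independent of everything else. Call $e$, and its ball $B(i,kR)$, *open* if $\zeta_e<1-(m_e/W_e)(X,X')$. For $k\ge2$,
$$1-m_e/W_e\le1-\exp(-2a^k)\le2a^k, \tag{B.6}$$
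so the set $O$ of open indices is a.s. finite. The joint density of $(X,X',O)$ is
$$\frac{\mathbf 1\{Q_V(x)=Q_V(x')\}}{P(Q_V=Q_V(x))}\prod_{e\in O}(W_e-m_e)\prod_{e\notin O}m_e .$$

Let $A^*$ be the smallest set that contains $A$ and contains every open ball that it meets. It is determined by $O$. Exchanging $x$ and $x'$ on $A^*$ preserves the density above. Indeed, the first factor and every $m_e$ are invariant under all exchanges, and each open ball lies either inside or outside $A^*$.

When $A^*\subset V$, this exchange turns $(X_A,Z)$ into $(X'_A,Z)$. The laws of these two pairs are therefore within $P(A^*\not\subset V)$ in total variation. Moreover, $X'_A$ has the law of $X_A$ and is conditionally independent of $Z$ given $Q_V$. It follows that
$$\beta(X_A,Z)\le\beta(Q_V,Z)+P(A^*\not\subset V). \tag{B.7}$$

*Step 2. The size of the cluster under Assumption 3.* Fix $K\in\mathbb N$ and $\kappa\le1/2$, and put $\ell=10RK^2$. We may assume $s\ge4\ell$, by enlarging $C$. If $A^*\not\subset V$, some $i_0\in A$ is joined by a chain of open balls to a site at distance at least $s/2$. Stop the chain at the first ball that reaches this distance, so that all its balls meet $B(i_0,s/2)$.

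We claim that
$$1-m_e/W_e\le6\kappa\quad\text{if all sites of }B(i,kR)\text{ are regular.} \tag{B.8}$$
At a regular site $j$, every hybrid satisfies $|w_j(z)/w_j(X)-1|\le\kappa$, which proves (B.8) for $k=1$. By (B.1), the $j$-th rows of $\Theta(z)$ and $\Theta(X)$ differ by at most $\kappa t/w_j(z)\le2\kappa$ in $\ell_1$ norm. The entry $(\Theta^k)_{ii}$ involves only rows in $B(i,kR)$, so it changes by at most $2\kappa ka^{k-1}$. Thus $|\log u_e(z)-\log u_e(X)|\le2\kappa$ for every hybrid. This gives $\log(W_e/m_e)\le6\kappa$ and proves (B.8) for $k\ge2$.

Consider three types of events.

1. For $k\ge1$, the event $\{\zeta_{ik}\le\pi_k\}$ with ball $B(i,kR+\ell)$. Here $\pi_k=6\kappa$ for $k\le K$, and $\pi_k=2a^k$ for $k>K$.
2. For $k\ge0$, the event $\{\xi_i>(1-\sqrt a)Ma^{-k/2}/2\}$ with ball $B(i,kR+\ell)$. Here $\pi_k=2\mu a^{k/2}/((1-\sqrt a)M)$.
3. The event $I_i$ with ball $B(i,\ell)$ and $\pi=\tau$.

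The product bounds in Lemma B.3 follow from independence for type 1, from independence and Markov's inequality for type 2, and from Lemma B.2 for type 3.

Take an open ball of the chain whose type 1 event does not occur. By (B.6) and (B.8), it has $k\le K$ and contains an irregular site $j$. Since $s\ge4\ell$, we have $B(j,3R)\subset V$. So either $I_j$ occurs, or $|X_l|\ge M$ for some $l\in B(j,3R)$. In the latter case, (3) shows that a type 2 event with some index $(i',k')$ occurs, where $\rho(i',l)\le k'R$.

As $(2K+3)R\le\ell/2$, we conclude:

(∗) Each ball of the chain, together with its $\ell/2$-neighborhood, lies in the ball of an occurring event.

It remains to arrange (B.5). First take $c=0$. Choose $K$ so large that the type 1 terms with $k>K$ sum to less than $1/20$. This is possible because $\ell$ grows only polynomially in $K$. Then choose $\kappa$, $M$ and $\tau$ so that the remaining type 1 terms, the type 2 terms and the type 3 term each contribute less than $1/20$. Take $t$ and $h$ from Lemma B.2.

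The series converge geometrically, so (B.5) holds for some $c>0$. By (∗) and Lemma B.3, $P(A^*\not\subset V)\le|A|e^{-cs/2}$. With (B.7), this proves the lemma under Assumption 3.

*Step 3. The cases of Theorem 3.* Now $H_j=w_j$, so (B.8) is available only for $k=1$. Statement (∗) remains valid for balls with $k=1$ or $k>K$.

In case (b), $\Theta$ is triangular with zero diagonal. Hence $u_{ik}=1$ for $k\ge2$, these indices are never open, and Step 2 applies.

In case (c), take $K=1$. For $a\le1/2$, the type 1 terms with $k\ge2$ sum to at most $C_dR^{2d}a^{1/4}$ when $c=0$. This is less than $1/20$ if $c_d$ is small enough, and Step 2 again applies.

In case (a), the chain covers all sites of $[i_0,i_0+s/2]$ or of $[i_0-s/2,i_0]$. We treat the first possibility, the second being symmetric. Call $(i,k)$ *available* if $2\le k\le K$ and $\zeta_{ik}\le1-\exp(-2a^k)$. By (B.6), open indices in this range are available.

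Introduce a fourth type of event, with ball $B(j,\ell)$: each of the $K$ sites $j+3KRn$, $0\le n<K$, lies in the ball $B(i,kR)$ of some available index. No such ball contains two of these sites, so they are covered independently. Each is left uncovered with probability at least
$$q=\exp\Big\{-2\sum_{k\ge2}(2kR+1)a^k\Big\}>0 .$$
We may thus take $\pi=(1-q)^K$. Events of this type with disjoint balls are independent. Their contribution to (B.5) with $c=0$ is less than $1/20$ for large $K$, so the constants can be chosen as in Step 2.

For each site $j\in[i_0,i_0+s/4]$, the $K$ sites above are covered by the chain. If each is covered by a ball with $2\le k\le K$, the fourth event occurs at $j$. Otherwise (∗) applies to a ball covering one of them. In either case, $j$ and $j+1$ lie in the ball of one occurring event. Lemma B.3 now gives $P(A^*\not\subset V)\le2|A|e^{-cs/4}$. □

## Appendix C. Proofs for Section 4

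### C.1. Proof of Theorems 2 and 3

Fix the mesh $h$ from Lemma B.4. The constants $C,c>0$ may change between occurrences.

*Step 1. The rounded field.* By Lemma B.1, $X_i$ has a density bounded by $2b$, and by (3) its first moment is bounded. Let $0<y\le1$. If $Q_i\ne\lfloor X_i^{[m]}/h\rfloor$, then $|X_i-X_i^{[m]}|>y^2$, or $|X_i|>1/y$, or $X_i$ lies in $[-1/y,1/y]$ within distance $y^2$ of $h\mathbb Z$. Taking $y=a^{m/6}$ gives
$$P\big(Q_i\ne\lfloor X_i^{[m]}/h\rfloor\big)\le C(a^{m/2}y^{-2}+y)\le Ca^{m/6}.$$
The vectors $X_V^{[m]}$ and $X_{V'}^{[m]}$ are independent when $\rho(V,V')>2mR$. Hence
$$\beta(Q_V,Q_{V'})\le C(|V|+|V'|)e^{-c\rho(V,V')}.$$

*Step 2. Two finite sets.* Let $r=\rho(A,D)>0$, $V=B(A,r/3)$ and $V'=B(D,r/3)$. Apply Lemma B.4 first to $A$ with $Z=X_D$, and then to $D$ with $Z=Q_V$. Absorbing powers of $r$ into the exponential, we obtain
$$\beta(X_A,X_D)\le\beta(Q_V,Q_{V'})+C(|A|+|D|)e^{-cr}\le C(|A|+|D|)e^{-cr}. \tag{C.1}$$

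*Step 3. Removing the factor $|D|$.* We may assume $r>4R$. Partition $\Lambda$ into
$$I=\{j:\rho(j,A)<r/2\},\quad S=\{j:r/2\le\rho(j,A)<r\},\quad D'=\{j:\rho(j,A)\ge r\}.$$
Delete from (B.2) all factors whose balls meet both $I$ and $D'$. They have $k>r/(4R)>1$, so the absolute values of their logarithms sum to at most
$$\Delta=|I|\sum_{k>r/(4R)}(2kR+1)^da^k\le C|A|e^{-cr}.$$

After normalization, the remaining product is a density $\tilde p\ge e^{-2\Delta}p$, which is within $2\Delta$ of $p$ in total variation. Under $\tilde p$, the vectors $X_I$ and $X_{D'}$ are conditionally independent given $X_S$. Hence $\beta(X_A,X_{D'})\le\beta(X_A,X_S)$ under $\tilde p$.

A change of law alters $\beta$ by at most three times the total variation distance. Returning to $p$, and using $D\subset D'$, we get
$$\beta(X_A,X_D)\le\beta(X_A,X_S)+12\Delta .$$
Since $|S|\le|A|(2r+1)^d$ and $\rho(A,S)\ge r/2$, inequality (C.1) proves (4) for the finite system.

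*Step 4. The infinite lattice.* Let $\Lambda$ increase to $\mathbb Z^d$. For fixed $i$ and $m$, the iterate $X_i^{[m]}$ of the finite system eventually coincides with that of (1). By (3), the solutions converge in $L_1$ at each site. Total variation distance is lower semicontinuous under weak convergence, so (4) holds for the original field when $D$ is finite. For infinite $D$, $\beta(X_A,X_D)$ is the supremum of the coefficients over finite subsets of $D$.

*Step 5. Additive models.* It remains to verify the compactness assertion in Theorem 3. If $\phi$ is the common density of the innovations, then $w_i(x)=\phi(x_i-f_i(x))$ a.e. Assumption 1 makes the $f_i$ uniformly Lipschitz and the numbers $f_i(0)$ bounded. By the Arzelà–Ascoli theorem, every sequence of the $f_i$, translated to a common neighborhood, has a locally uniformly convergent subsequence. Translation is continuous in $L^1(\mathbb R)$, and $f_i$ does not depend on $x_i$. Integrating first in $x_i$ shows that the corresponding $w_i$ converge in $L^1_{\rm loc}$. □

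### C.2. Proof of Corollaries 1 and 2

In a homogeneous model the family $\{\nabla G_i\}$ has one element, so Assumption 3 holds. This proves Corollary 1.

In Corollary 2, Assumptions 1–2 are immediate. With $\phi$ the innovation density, almost everywhere
$$\nabla G_i(x)=\phi\Big(x_i-z_i-\sum_j\lambda_{ij}f(x_j)\Big)\,\Big(1,\ \big(-\lambda_{ij}f'(x_j)\big)_{j\ne i}\Big).$$
By continuity of translation in $L^1(\mathbb R)$, the right side depends continuously on $(z_i,(\lambda_{ij})_j)$ as an element of $L^1_{\rm loc}$. These parameters lie in a compact set, so Assumption 3 holds. Theorem 2 gives (4) for $X$, and hence for $Y$. □
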